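# Convergence of ART algorithms by averaging reflections

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of the convergence theorem of Elsner, Koltracht and Lancaster for ART algorithms, including their formula for the limit. The system $Rx=f$ has nonzero rows and may be inconsistent and of any rank. The relaxation parameters lie in $(0,2)$ and are repeated cyclically. One sweep is written as an average of isometries, and its contraction property is read off from a single identity. The same proof applies in Hilbert space when $R$ and its blocks have closed range, and the hypothesis on $R$ is shown to be necessary.

*Subject classification.* AMS: 65F10, 15A06, 47H09

## 1 Introduction

The linear systems $Rx=f$ of tomography are often so large that they are best handled one row at a time, and errors of measurement usually make them inconsistent (see [Na]). The standard row-by-row method is that of Kaczmarz [K], known in this field as the Algebraic Reconstruction Technique (ART). Our subject is the proof of its convergence.

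Let $R\in\mathbb R^{m\times n}$ have nonzero rows $r_1^T,\dots,r_m^T$, let $f\in\mathbb R^m$, and choose $\omega_1,\dots,\omega_m\in(0,2)$. Extend $r_j$, $f_j$ and $\omega_j$ to all positive indices with period $m$. Starting from any $x^{(0)}\in\mathbb R^n$, the algorithm computes

$$
x^{(k)}=x^{(k-1)}+\omega_k\|r_k\|^{-2}\bigl(f_k-r_k^Tx^{(k-1)}\bigr)r_k,\qquad k=1,2,\dots \tag{1.1}
$$

All norms are euclidean, or induced by the euclidean norm. A *sweep* is a pass through the $m$ rows, and $\xi^{(s)}=x^{(sm)}$ is the result of $s$ sweeps. The linear parts of a step and of a sweep are

$$
Q_j=I-\omega_jP_j,\qquad A=Q_m\cdots Q_1, \tag{1.2}
$$

where $P_j=\|r_j\|^{-2}r_jr_j^T$ is the orthogonal projector onto the span of $r_j$.

Convergence of $\{\xi^{(s)}\}$ for inconsistent systems goes back to Tanabe [Ta] when $\omega_j\equiv1$, and to [EHL] with relaxation. Elsner, Koltracht and Lancaster [EKL, Theorem 1] proved it for arbitrary $f$ and $x^{(0)}$, and expressed the limit through the least-squares residual. We prove their theorem in Section 2, using only the basic properties of the Moore–Penrose inverse and the geometric series.

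The idea is that $Q_j$ is a weighted average of the identity and a reflection. Hence $Ax$ is a weighted average of points on the sphere of radius $\|x\|$, and among these points are $x$ and its $m$ mirror images. Such an average lies inside the sphere, by an amount determined by the distances between the points. The distances from $x$ to its mirror images are proportional to the absolute values of the entries of $Rx$.

The ingredients are familiar. Averages of single reflections define Cimmino's method [Ci], and random products of reflections are studied by Steinerberger [St]. Averaging an operator with the identity is a basic device of fixed point theory [BBR]. The expansion (2.5) below is the mean of a "random subproduct" in the sense of [BCF]. The closest use of such an expansion that we know is by Bauschke and Tung [BT, Corollary 4.4], who use it to extend a boundedness theorem from fixed to varying parameters. We have not seen it used to prove the contraction property of a sweep. What we offer as new is this proof; the convergence theorem, and inequalities of the form (2.4), are known.

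Section 3 compares the argument with earlier ones and records the estimates that it yields. The Appendix treats the Hilbert-space theorem of [EKL] and corrects one of its hypotheses.

## 2 ART algorithms and reflections

The difficulty of the theorem lies in showing that $A$ is a strict contraction on $\operatorname{Im}R^T$. The direct proofs known to us begin with the one-step identity

$$
\|x\|^2-\|Q_jx\|^2=\omega_j(2-\omega_j)\|P_jx\|^2 \tag{2.1}
$$

and follow the vectors $x,\ Q_1x,\ Q_2Q_1x,\dots$ through the sweep. They then continue in one of two ways.

The first is that of Tanabe [Ta] (see also [NN]). If $\|Ax\|=\|x\|$, an induction on $j$ shows that no step moves $x$, and compactness of the unit sphere then gives a uniform contraction. In [EKL], compactness is replaced by an argument by contradiction with almost extremal vectors.

The second is to sum (2.1) along the sweep. This controls the residuals at the intermediate vectors, and a further step is needed to return to the residual $Rx$. That step is an estimate of the accumulated displacement, or the solution of a triangular system (see [OZ], and [YD, Lemma 1] for a recent version with $\omega_j\equiv1$). The same triangular matrix underlies the approach through SOR methods ([BE], [HH]).

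We treat the sweep as a whole. To fix the notation, observe that $m$ applications of (1.1) give

$$
\xi^{(s+1)}=A\xi^{(s)}+Kf,\qquad
Kf=\sum_{j=1}^m\omega_j\|r_j\|^{-2}f_j\,Q_m\cdots Q_{j+1}r_j, \tag{2.2}
$$

where an empty product is $I$. Let $R^\dagger$ be the Moore–Penrose inverse of $R$, and put

$$
P=R^\dagger R,\qquad x^\dagger=R^\dagger f,\qquad g=f-Rx^\dagger. \tag{2.3}
$$

Thus $P$ is the orthogonal projector onto $\operatorname{Im}R^T$, and $RP=R$, $Px^\dagger=x^\dagger$.

**Lemma 1.** *If $\omega_1,\dots,\omega_m\in(0,2)$, there is a $c>0$ such that*

$$
\|Ax\|^2\le\|x\|^2-c\|Rx\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{2.4}
$$

*Proof.* The reflection $H_j=I-2P_j$ preserves length, and $Q_j=(1-\frac{\omega_j}2)I+\frac{\omega_j}2H_j$. Multiplying out the product (1.2), we get

$$
A=\sum_{i=0}^{2^m-1}p_iH_i,\qquad p_i>0,\qquad \sum_ip_i=1. \tag{2.5}
$$

Here $H_0=I$, the next $m$ terms are the reflections $H_1,\dots,H_m$, and the remaining $H_i$ are products of reflections. Since $\|H_ix\|=\|x\|$ for every $i$,

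$$
\|x\|^2-\|Ax\|^2=\sum_{i,k}p_ip_k\bigl(\|x\|^2-\langle H_ix,H_kx\rangle\bigr)
=\sum_{i<k}p_ip_k\|H_ix-H_kx\|^2. \tag{2.6}
$$

Keep only the terms with $i=0$ and $1\le k\le m$. As $\|x-H_kx\|=2|r_k^Tx|/\|r_k\|$, we obtain (2.4) with $c=4p_0\min_{1\le k\le m}p_k\|r_k\|^{-2}$. $\square$

**Theorem 1** ([EKL]). *Suppose that $R$ has nonzero rows and that $\omega_1,\dots,\omega_m\in(0,2)$. Then $\|PA\|<1$ and, for every $f\in\mathbb R^m$ and $x^{(0)}\in\mathbb R^n$,*

$$
\lim_{s\to\infty}\xi^{(s)}=x^\dagger+(I-P)x^{(0)}+(I-PA)^{-1}Kg. \tag{2.7}
$$

*Proof.* We have $PP_j=P_j$ and, by transposition, $P_jP=P_j$. Hence $PA=AP$. Apply Lemma 1 to $Px$, and use $\|Px\|\le\|R^\dagger\|\,\|Rx\|$:

$$
\|PAx\|^2\le\|Px\|^2-c\|Rx\|^2\le\bigl(1-c\|R^\dagger\|^{-2}\bigr)\|Px\|^2. \tag{2.8}
$$

Thus $\|PA\|<1$.

Now let $z=x^\dagger+(I-P)x^{(0)}$. Since $f-Rz=g$, the vectors $x^{(k)}-z$ satisfy (1.1) with $g$ in place of $f$. They all lie in $\operatorname{Im}P$, because $x^{(0)}-z=Px^{(0)}-x^\dagger$ does and each step adds a multiple of some $r_j$. By (2.2), the vectors $u^{(s)}=\xi^{(s)}-z$ therefore satisfy

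$$
u^{(s+1)}=APu^{(s)}+Kg=PAu^{(s)}+Kg. \tag{2.9}
$$

As $\|PA\|<1$, the geometric series gives $u^{(s)}\to(I-PA)^{-1}Kg$, which is (2.7). $\square$

## 3 Discussion of the proof

(a) Equation (2.6) is the elementary formula for the variance of a finite distribution, and for $m=1$ it is exactly (2.1). So the calculation with which the earlier proofs begin, for one step, is here made for the whole sweep at the same cost, and the work that used to follow it disappears. No intermediate vector occurs in Lemma 1, since $x$ is compared directly with each of its mirror images.

Tanabe's argument is itself short in $\mathbb R^n$. Compared with it, we dispense with both the induction on the case of equality and the appeal to compactness. As a result the same lines give an explicit rate and remain valid in Hilbert space. Compared with the second line of argument, which also has these two advantages, we dispense with the summation along the sweep and with the passage from intermediate residuals back to $Rx$.

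(b) The weights that enter $c$ are

$$
p_0=\prod_{j=1}^m\Bigl(1-\frac{\omega_j}2\Bigr),\qquad
p_k=\frac{\omega_k}{2-\omega_k}\,p_0\quad(1\le k\le m). \tag{3.1}
$$

Write $\xi^{(\infty)}$ for the limit (2.7), and let $q=(1-c\|R^\dagger\|^{-2})^{1/2}$. By (2.8) and (2.9),

$$
\|\xi^{(s)}-\xi^{(\infty)}\|\le q^s\|\xi^{(0)}-\xi^{(\infty)}\|.
$$

The number $q$ does not change when the equations, with their parameters, are reordered. For each fixed $j$ the sequence $\{x^{(sm+j)}\}$ also converges, being the image of $\{\xi^{(s)}\}$ under a fixed affine map.

The price of the short proof is a poor constant. For rows of unit length and $\omega_j\equiv1$ we get $c=4^{1-m}$, and far better rates are found in [OZ] and [YD].

(c) The exponential loss disappears under strong underrelaxation. Here the proof gives, with an explicit constant, the result of Censor, Eggermont and Gordon [CEG] that the limit approaches a least-squares solution as $\omega\to0$. Scaling an equation does not affect (1.1), so we normalize the rows and take $x^\dagger$ and $g$ from the normalized system.

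**Proposition.** *Let $\|r_j\|=1$ and $\omega_j=\omega$ for all $j$, where $0<\omega\le1/m$. Then*

$$
\|\xi^{(\infty)}-x^\dagger-(I-P)x^{(0)}\|\le e\,m^{3/2}\,\omega\,\|R^\dagger\|^2\|g\|.
$$

*Proof.* By (3.1), $c=2\omega(1-\omega/2)^{2m-1}\ge2\omega/e$. Hence

$$
\|(I-PA)^{-1}\|\le\frac1{1-q}\le\frac2{1-q^2}\le\frac{e\|R^\dagger\|^2}{\omega}.
$$

The least-squares residual satisfies $\sum_jg_jr_j=R^Tg=0$, so

$$
Kg=\omega\sum_{j=1}^mg_j\,(Q_m\cdots Q_{j+1}-I)\,r_j.
$$

Since $\|Q_i\|\le1$ and $\|Q_i-I\|=\omega$, each matrix in parentheses has norm at most $m\omega$. Thus $\|Kg\|\le m^{3/2}\omega^2\|g\|$, and the claim follows from (2.7). $\square$

## 4 Appendix

### The theorem in Hilbert space

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_m$ be real or complex Hilbert spaces, and let $R_j:\mathcal H\to\mathcal H_j$ be bounded operators with closed range, not all zero. Define $R:\mathcal H\to\mathcal H_1\times\dots\times\mathcal H_m$ by $Rx=(R_1x,\dots,R_mx)$.

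An operator $T$ with closed range has a bounded Moore–Penrose inverse $T^\dagger$, and $T^\dagger T$ is the orthogonal projector onto $\operatorname{Im}T^\dagger=\operatorname{Im}T^*=(\operatorname{Ker}T)^\perp$ (see [Gr]). With indices again extended periodically, the algorithm is

$$
x^{(k)}=x^{(k-1)}+\omega_kR_k^\dagger\bigl(f_k-R_kx^{(k-1)}\bigr). \tag{A.1}
$$

Put $P_j=R_j^\dagger R_j$ and keep the definitions (1.2). Then $\xi^{(s+1)}=A\xi^{(s)}+Kf$, where now $Kf=\sum_j\omega_jQ_m\cdots Q_{j+1}R_j^\dagger f_j$.

Theorem 1A of [EKL] relies on the assertion, made there, that $R$ inherits a closed range from the $R_j$. This can fail. On $\mathcal H=\ell^2\times\ell^2$ take

$$
R_1(u,v)=u,\qquad R_2(u,v)=u+Tv,\qquad T=\operatorname{diag}(1,\tfrac12,\tfrac13,\dots).
$$

Both operators map onto $\ell^2$, but $\operatorname{Im}R=\{(a,b):b-a\in\operatorname{Im}T\}$ is dense and not closed. We therefore make closedness of $\operatorname{Im}R$ a hypothesis, and show that the theorem is false without it. The role of this condition in the uniform convergence of products of projectors is well known (see [BGM]).

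**Lemma 1A.** *If $\omega_1,\dots,\omega_m\in(0,2)$, then (2.4) holds on $\mathcal H$ for some $c>0$, whether or not $\operatorname{Im}R$ is closed.*

*Proof.* The operators $H_j=I-2P_j$ are isometries, so (2.5) and (2.6) hold as before, with real parts of the inner products in the complex case. From $R_k=R_kP_k$ we get $\|x-H_kx\|=2\|P_kx\|\ge2\|R_kx\|/\|R\|$. Take $c=4p_0\|R\|^{-2}\min_{1\le k\le m}p_k$. $\square$

**Theorem 1A.** *Let the $R_j$ be as above and let $\omega_1,\dots,\omega_m\in(0,2)$.*

*(i) If $\operatorname{Im}R$ is closed, define $P$, $x^\dagger$ and $g$ by (2.3). Then $\|PA\|<1$, and (2.7) holds in norm for all $f$ and $x^{(0)}$.*

*(ii) If $\operatorname{Im}R$ is not closed, there is an $f$ such that $\{\xi^{(s)}\}$ is unbounded for every $x^{(0)}$.*

*Proof.* (i) We have $\operatorname{Im}R_j^\dagger=(\operatorname{Ker}R_j)^\perp\subset(\operatorname{Ker}R)^\perp=\operatorname{Im}P$. So $PP_j=P_j=P_jP$, and each step of (A.1) adds a vector of $\operatorname{Im}P$. The proof of Theorem 1 now applies unchanged, with Lemma 1A in place of Lemma 1.

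(ii) Write $\xi^{(s)}=A^sx^{(0)}+L_sf$, where $L_s=(I+A+\dots+A^{s-1})K$. The first term is bounded, since $\|A\|\le1$. Suppose that $\{L_sf\}$ is bounded for every $f$. We show that $\operatorname{Im}R$ is then closed.

By the uniform boundedness principle, $M=\sup_s\|L_s\|<\infty$. Let $x\in(\operatorname{Ker}R)^\perp$. For $f=Rx$ and $x^{(0)}=x$, the iteration (A.1) is stationary, so $x=A^sx+L_sRx$.

Summing (2.4) over the vectors $A^sx$ gives $c\sum_s\|RA^sx\|^2\le\|x\|^2$, so $RA^sx\to0$. Hence $\langle A^sx,y\rangle\to0$ for all $y\in\operatorname{Im}R^*$. As $\{A^sx\}$ is bounded, this extends to all $y$ in the closure of $\operatorname{Im}R^*$, and in particular to $y=x$. Consequently

$$
\|x\|^2=\lim_{s\to\infty}\langle L_sRx,x\rangle\le M\|Rx\|\,\|x\|.
$$

Thus $R$ is bounded below on $(\operatorname{Ker}R)^\perp$, and its range is closed. $\square$
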